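# On the Cost of Splitting Defects in Multistage Group Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In group testing, a pool of objects tests positive if it contains a defect. The hypergraph approach to multistage search begins by *splitting* the defects, that is, by dividing the objects into two parts that both contain a defect. We ask how many tests this step needs in the worst case. If it is known only that at least two of the $t$ objects are defective, the answer for $p$ stages is
$$\log_2t+\Big(\frac{3}{\log_23}-1\Big)\log_2^{(p)}t+O(1).$$
Here $\log_2^{(p)}$ is the $p$ times iterated logarithm, truncated below at $1$, and the error is bounded by an absolute constant. The strategy is explicit. For at most $s$ defects and partitions into $k$ parts, with $s,k,p$ fixed, the second term is again asymptotic to a positive constant times $\log_2^{(p)}t$. In that generality we bound the constant but do not determine it.

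## I. Introduction

In group testing, an unknown subset of $[t]=\{1,\dots,t\}$ is defective, and a test tells whether a chosen pool meets this subset. A *$p$-stage* strategy performs its tests in $p$ batches, each of which may depend on the outcomes of the earlier ones. We consider deterministic strategies that never err, and we count tests in the worst case.

The hypergraph approach of D'yachkov, Vorobyev, Polyanskii and Shchukin [1] does not look for the defects at once. It first colours the hypergraph of all defective sets consistent with the outcomes, so as to put the defects into different groups. Only then does it search inside the groups. We ask what the first of these tasks costs by itself: *how many tests are needed, in $p$ stages, to exhibit two disjoint groups that both contain a defect?*

With unlimited adaptivity, binary search finds one defect and solves the problem in $\lceil\log_2(t-1)\rceil$ tests. We show that every fixed number of stages costs unboundedly more, and we find the excess.

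### A. Previous results

The paper [1] finds two defects in four stages with $2\log_2t(1+o(1))$ tests. Its strategy for $s$ defects repeats a two-stage splitting step, which uses $\log_2t(1+o(1))$ tests and needs no bound on the number of defects. Vorobyev later used the hypergraph approach to identify two defects in two stages [2] and three defects in boundedly many stages [3], both at the optimal rate.

Separating defects without identifying them was studied by Wu et al. [4], for one stage, a random defective set and vanishing error probability. Wang and Guruswami [5] isolate defects before identifying them, also in a probabilistic model. We know of no earlier work on the worst-case trade-off between tests and stages for splitting.

Several of our tools are borrowed.

- Colouring a set by its first missing element is the standard way to colour Kneser graphs. Iterating such a reduction recalls the $\log^*$ algorithm of Cole and Vishkin [6].
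- Our one-stage converse shifts weights as in Motzkin and Straus [7]. The matching code is the partition into triples familiar from Moon and Moser [8].
- For a bounded number of defects we use the sunflower theorems of Naslund and Sawin [9] and of Bucić, He and Lee [10], and Tolhuizen's cancellative families [11].
- For many colours we adapt a count of Fomin et al. [13] and the shifted block weights of Lecomte and Ramakrishnan [14].

### B. Summary of the results

All logarithms are binary. Put $\ell_0(t)=t$, $\ell_p(t)=\max\{1,\log\ell_{p-1}(t)\}$, and
$$\gamma=\frac{3}{\log3}-1=0.8927\ldots$$
Let $N_p(t,s,k)$ be the number of tests needed in $p$ stages to colour $[t]$ in $k$ colours so that the defects do not all have the same colour. The number of defects is assumed to lie between $2$ and $s$, and $s=\infty$ means that no upper bound is given.

**Theorem 1.** *For all $p\ge1$ and $t\ge2$,*
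$$-9\le N_p(t,\infty,2)-\log t-\gamma\,\ell_p(t)\le12.$$

Thus one stage needs about $1.893\log t$ tests, two stages need about $\log t+0.893\log\log t$, and each further stage adds one logarithm to the second term.

**Theorem 2.** *Fix $s\in\{2,3,\dots,\infty\}$ and $k\ge2$. There is a constant $\gamma(s,k)$ with $0<\gamma(s,k)\le\gamma$ such that, for every $\varepsilon>0$ and all $p\ge1$, $t\ge2$,*
$$\big|N_p(t,s,k)-\log t-\gamma(s,k)\,\ell_p(t)\big|\le\varepsilon\,\ell_p(t)+C,$$
*where $C$ depends only on $s,k,\varepsilon$. Moreover, $0.088<\gamma(2,2)<0.66$.*

Let $\log^*t$ be the least $p$ with $\ell_p(t)=1$. It follows that, for fixed $s$ and $k$, splitting with $\log t+O(1)$ tests is possible if and only if at least $\log^*t-O(1)$ stages are allowed.

**Theorem 3.** *For every $k\ge2$ we have $\gamma(\infty,k)>0.72/k$. For all sufficiently large $k$ and every $s$ we have $\gamma(s,k)\le\gamma(\infty,k)<1.42/k$.*

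For comparison, the colouring used in [1] gives $\gamma(\infty,k)=O(\log\log k/\log k)$. The only pair $(s,k)$ for which we determine $\gamma(s,k)$ exactly is $(\infty,2)$.

Section II fixes the notation. Section III reduces $p$ stages to one stage. Theorems 1, 2 and 3 are proved in Sections IV, V and VI. Section VII gives numbers of tests for particular $t$.

## II. Preliminaries

A stage with $N\ge0$ tests is described by a binary $N\times t$ matrix $X$, called a *code of length $N$ and size $t$*. The *support* $A_j\subset[N]$ of object $j$ is the set of tests containing $j$, and $|A_j|$ is its *weight*. Different objects may have equal supports. The *outcome* of a set $\mathcal S\subset[t]$ is the set of positive tests,
$$r(X,\mathcal S)=\bigcup_{j\in\mathcal S}A_j.$$

Call $\mathcal S$ *admissible* if $2\le|\mathcal S|\le s$. A *splitting strategy* ends by announcing a colouring of $[t]$ in at most $k$ colours. The unknown defective set $\mathcal S_{un}$ must not be monochromatic, whenever it is admissible. The number $N_p(t,s,k)$ is the minimum, over splitting strategies with at most $p$ stages, of the largest total number of tests used on an admissible $\mathcal S_{un}$. It is nondecreasing in $t$ and $s$, and nonincreasing in $p$ and $k$.

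When $s$ and $k$ are fixed, we write $N_p(t)$ for this number and call
$$\rho_p(t)=N_p(t)-\log t$$
the *redundancy*.

## III. Hypergraph approach to splitting defects

For a code $X$ and a set $Y\subset[N]$, let $H(Y)$ be the hypergraph on $[t]$ whose edges are the admissible sets with outcome $Y$. A one-stage splitting strategy is a code for which every $H(Y)$ has a $k$-colouring without monochromatic edges. We call such a code *splitting*. For $s=2$ these colourings are exactly the good colourings of [1]. Objects with $A_j\not\subset Y$ lie in no edge and may be coloured arbitrarily.

We shall use two kinds of sets.

A *window* for $Y$ is a set $W\subset Y$ such that every support contained in $Y$ misses an element of $W$. Colour each such object by the first element of $W$ that it misses. No edge is monochromatic, because the objects of colour $i$ do not take part in the positive test $i$. So a window gives a colouring in $|W|$ colours.

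A *clique* is a set $Q\subset[t]$ such that the union $A_i\cup A_j$ is the same for all distinct $i,j\in Q$. All admissible subsets of a clique have the same outcome. Objects with equal supports form a clique, and a splitting code has no clique of size $k+1$.

The first lemma describes one step of our strategy.

**Lemma 1.** *For $p\ge2$, $t\ge2$ and every integer $N\ge0$,*
$$N_p(t)\le N+N_{p-1}\big(\lceil t/2^N\rceil+N\big).$$

*Proof.* Put $m=\lceil t/2^N\rceil$.

**First stage:** Use a code of length $N$ in which each subset of $[N]$ is the support of at most $m$ objects. Let $Y$ be the outcome. Each object with support $Y$ forms a group by itself. For $i\in Y$, the objects with $A_j\subsetneq Y$ and $\min(Y\setminus A_j)=i$ form a group $G_i$. All other objects are nondefective.

There are at most $m+N$ groups. The set $\mathcal S_{un}$ is not contained in a one-element group. Nor is it contained in any $G_i$, since test $i$ is positive and does not meet $G_i$. Hence between $2$ and $s$ groups contain a defect.

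**Remaining stages:** Treat the groups as $m+N$ new objects, adding empty groups if necessary, and run an optimal $(p-1)$-stage splitting strategy on them. A set of groups is tested by testing its union. Each object then receives the colour of its group. ∎

The second lemma shows that no first stage does much better.

**Lemma 2.** *For $p\ge2$ and $t\ge2$ there are integers $N\ge0$ and $M\ge2$ such that*
$$N_p(t)\ge N+N_{p-1}(M),\qquad t\le2^NM\min\Big\{1,\frac{2M}{N+1}\Big\}.$$

*Proof.* Take an optimal strategy. Let $N$ be the length of its first code, and let $Q$ be a largest clique of this code. Put $M=|Q|$. Any two objects form a clique, so $M\ge2$.

All admissible subsets of $Q$ give the same first outcome. The later stages, restricted to $Q$, therefore form a splitting strategy for $M$ objects. This proves the first inequality.

Let $\mathcal F$ be the family of distinct supports. Each occurs at most $M$ times, so $t\le M|\mathcal F|\le2^NM$. For $Y\subset[N]$ put
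$$\mathcal F_Y=\{A\in\mathcal F:\ A\subset Y,\ |Y\setminus A|\le1\}.$$
Any two distinct members of $\mathcal F_Y$ have union $Y$, so $|\mathcal F_Y|\le M$.

Give $Y$ the mass $1/(N-|Y|+1)$. For every $A\in\mathcal F$, the sets $Y$ with $A\in\mathcal F_Y$ have total mass at least $1$. Indeed, if $A=[N]$, then $Y=A$ has mass $1$. Otherwise there are $N-|A|$ sets $A\cup\{i\}$ with $i\notin A$, each of mass $1/(N-|A|)$. Hence
$$|\mathcal F|\le M\sum_{j=0}^N\frac1{j+1}\binom Nj\le\frac{2^{N+1}M}{N+1},$$
which completes the proof. ∎

Roughly speaking, one stage replaces $t$ objects by about $\log t$ objects. The next lemma makes this precise, with errors that do not accumulate over the stages.

**Lemma 3.** *Let $0\le\alpha\le1$ and $c\ge0$.*

*(a) If $\rho_1(t)\ge\alpha\log t-c$ for all $t\ge2$, then $\rho_p(t)\ge\alpha\ell_p(t)-c-3$ for all $p\ge1$, $t\ge2$.*

*(b) If $\rho_1(t)\le\alpha\log t+c$ for all $t\ge2$, then $\rho_p(t)\le\alpha\ell_p(t)+c+9$ for all $p\ge1$, $t\ge2$.*

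*Proof.* (a) For $x\ge1$ let $\varphi(x)=\max\{1,\frac14\log x\}$. Let $\varphi_j$ be its $j$-th iterate, with $\varphi_0(x)=x$. The function $\varphi$ is nondecreasing and $\varphi(x)/x$ is nonincreasing. Therefore
$$1\le\frac{\varphi_j(y)}{\varphi_j(x)}\le\frac yx\qquad\text{for }1\le x\le y.\tag{1}$$
We prove by induction on $p$ that
$$\rho_p(t)\ge\alpha\log\varphi_{p-1}(t)-c.\tag{2}$$
For $p=1$ this is the hypothesis. For $p\ge2$, Lemma 2 and the induction hypothesis give
$$\rho_p(t)\ge\alpha\log\varphi_{p-2}(M)-c+\max\Big\{0,\log\frac{N+1}{2M}\Big\}.$$
If $M\ge\varphi(t)$, then (2) follows by monotonicity. Otherwise $M<\varphi(t)=\frac14\log t$, so $N\ge\log t-\log M\ge\frac12\log t$. By (1),
$$\frac{N+1}{2M}\ge\frac{\varphi(t)}M\ge\frac{\varphi_{p-1}(t)}{\varphi_{p-2}(M)}\ge1,$$
and (2) follows because $\alpha\le1$.

It remains to compare the two iterations. We have $\ell_j(t)\le8\varphi_j(t)$ for all $j$. This is clear for $j=0$, and if it holds for $j$, then
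$$\ell_{j+1}(t)\le3+\log\varphi_j(t)\le3+4\varphi_{j+1}(t)\le8\varphi_{j+1}(t).$$
The first of these inequalities, with $j=p-1$, turns (2) into the claim.

(b) The case $p=1$ is the hypothesis. Let $p\ge2$, $\lambda=\log t$ and $1\le\mu\le t$. Apply Lemma 1 with $N=\lfloor\log(t/\mu)\rfloor$, so that $N\le\lambda$ and $\mu\le t/2^N<2\mu$. The number $M=\lceil t/2^N\rceil+N$ satisfies
$$2\le M\le2\mu+\lambda+1,\qquad\rho_p(t)\le\rho_{p-1}(M)+\log\Big(1+\frac{\lambda+1}\mu\Big).\tag{3}$$
For $p=2$ take $\mu=\lambda$. Then $M\le4\lambda$ and the last term in (3) is at most $\log3$, so
$$\rho_2(t)\le\alpha\log\log t+c+4.\tag{4}$$

For general $p\ge2$, start from $t_0=t$ and write $\lambda_j=\log t_j$. As long as $j<p-2$ and $\lambda_j\ge32$, apply (3) to $t_j$ with $\mu=\lambda_j^2$, and put $t_{j+1}=M$. Then $t_{j+1}\le3\lambda_j^2$, so
$$\lambda_{j+1}\le2+2\log\lambda_j\le\lambda_j/2.\tag{5}$$
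This step adds at most $\log(1+2/\lambda_j)\le3/\lambda_j$ to the redundancy. By (5), all the steps together add at most $6/32<1$.

Induction with (5) also gives $\lambda_j\le16\,\ell_{j+1}(t)$. When the process stops, either $\lambda_j<32$ or $j=p-2$. In both cases $\log\lambda_j\le4+\ell_p(t)$, and at least two stages remain. Applying (4) to $t_j$, we obtain
$$\rho_p(t)\le1+\alpha\big(4+\ell_p(t)\big)+c+4\le\alpha\ell_p(t)+c+9.\qquad∎$$

## IV. Optimal splitting of an unknown number of defects

In this section $s=\infty$ and $k=2$. By Lemma 3, it remains to solve the one-stage problem up to an additive constant.

**Construction.** Divide the tests into layers of sizes $n_1,\dots,n_r$. Take as supports the $n_1\cdots n_r$ sets with exactly one element in each layer. If there are at least two defects, some layer contains two positive tests, and these two tests form a window. Layers of size $3$ give
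$$N_1(t)\le3\lceil\log_3t\rceil\le(1+\gamma)\log t+3.\tag{6}$$

No code is larger by more than a constant factor.

**Lemma 4.** *For $s=\infty$ and $k=2$, a splitting code of length $N$ has size at most $7\cdot3^{N/3}$.*

*Proof.* Let $\mathcal F$ be the family of distinct supports. There is no clique of size $3$, so $t\le2|\mathcal F|$.

We claim that every nonempty $Y\subset[N]$ has one of the following properties:

1. some $v\in Y$ belongs to no member $A\subsetneq Y$ of $\mathcal F$;
2. there are distinct $u,v\in Y$ such that no member $A\subset Y$ of $\mathcal F$ contains both.

Suppose that property 1 fails, and fix a $2$-colouring of $H(Y)$ without monochromatic edges. The set $U=\{j:A_j\subsetneq Y\}$ has outcome $Y$. Every subset of $U$ with outcome $Y$ has at least two elements, and so is an edge, because $s=\infty$. In particular, both colours occur in $U$.

An object with support $Y$ would form a monochromatic edge with some object of $U$. Hence $Y\notin\mathcal F$.

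Neither colour class of $U$ has outcome $Y$. So the supports in the first class all miss some $u\in Y$, and those in the second class all miss some $v\in Y$. Since $U$ has outcome $Y$, we have $u\ne v$. This is property 2, and the claim is proved.

For a vector $x=(x_1,\dots,x_N)$ of nonnegative integers with sum $n$, put
$$P(x)=\sum_{A\in\mathcal F}\ \prod_{i\in A}x_i.$$
We show that
$$P(x)\le\sum_{j=0}^n3^{j/3}\tag{7}$$
by induction on the size of $Y=\{i:x_i>0\}$. Only members contained in $Y$ contribute to $P(x)$. If $Y$ is empty, then $P(x)\le1$.

Suppose that $Y$ has property 2. With the other coordinates fixed, $P$ has the form $a+bx_u+b'x_v$. We can therefore move the whole weight $x_u+x_v$ to one of $u,v$ without decreasing $P$. This preserves $n$ and makes $Y$ smaller.

Suppose that $Y$ has property 1. The only nonzero term that can involve $x_v$ is $\prod_{i\in Y}x_i$. It is at most $3^{n/3}$, because $a\le3^{a/3}$ for every positive integer $a$. The other terms form the value of $P$ after $x_v$ is replaced by $0$. By induction this value is at most $\sum_{j\le n-1}3^{j/3}$. This proves (7).

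Taking $x=(1,\dots,1)$ gives
$$t\le2|\mathcal F|\le\frac{2\cdot3^{N/3}}{1-3^{-1/3}}<7\cdot3^{N/3}.\qquad∎$$

*Proof of Theorem 1.* Lemma 4 gives
$$\rho_1(t)\ge\gamma\log t-(1+\gamma)\log7\ge\gamma\log t-6,$$
and (6) gives $\rho_1(t)\le\gamma\log t+3$. Apply both parts of Lemma 3 with $\alpha=\gamma$. ∎

The strategy obtained is explicit. Each stage except the last tests some binary digits of the current group numbers and regroups the objects as in Lemma 1. The last stage tests the three values of every ternary digit.

## V. Splitting of $s$ defects

Now fix arbitrary $s$ and $k$. Let $T(N)$ be the largest size of a splitting code of length $N$. Each support occurs at most $k$ times, so $T(N)\le k2^N$.

**Lemma 5.** *The limit $R(s,k)=\lim_{N\to\infty}N^{-1}\log T(N)$ exists.*

*Proof.* A largest splitting code of length $N$ contains a subcode $D$ whose supports are distinct and have the same weight $w$, with
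$$|D|\ge\frac{T(N)}{k(N+1)}.\tag{8}$$
As in [1], form the concatenated code $D^r$ with $r$ layers. The outcome in a layer has more than $w$ elements exactly when the defects use at least two different words of $D$ there. Such a layer exists and is visible from the outcome. Colour the objects by their words in the first such layer, using the colouring of $D$ for that layer's outcome.

Hence $T(rN)\ge|D|^r$. Since $T$ is nondecreasing,
$$\liminf_{L\to\infty}\frac{\log T(L)}L\ge\frac{\log T(N)-\log(k(N+1))}N$$
for every $N\ge1$. Taking the upper limit in $N$ proves the lemma. ∎

Define $\gamma(s,k)=1/R(s,k)-1$. By (6), $R(s,k)\ge\frac13\log3$, so $\gamma(s,k)\le\gamma$. Lemma 5 gives
$$\rho_1(t)=(\gamma(s,k)+o(1))\log t.\tag{9}$$

We need three known results. An *$r$-sunflower* is a family of $r$ distinct sets whose pairwise intersections are all equal. A family is *cancellative* if $A\cup B\ne A\cup C$ for all distinct members $A,B,C$.

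- For every $r\ge3$ there is $c_r<2$ such that, for large $N$, a family of subsets of $[N]$ without an $r$-sunflower has at most $c_r^N$ members [10].
- A family of subsets of $[N]$ without a $3$-sunflower has at most $(3/2^{2/3})^{N(1+o(1))}$ members [9].
- For $0\le w\le r$ there is a cancellative family of $w$-subsets of $[r]$ with at least $0.28\cdot2^{-w}\binom rw$ members [11].

The next construction shows that it helps to know that there are only two defects. It applies a substitution of the type used by Abbott, Hanson and Sauer [12] to a cancellative family.

**Lemma 6.** $R(2,2)\ge\frac13\log\frac72$.

*Proof.* Take $r$ layers of three tests each and a cancellative family $\mathcal C$ of $w$-subsets of $[r]$ as above. A support is obtained by choosing $I\in\mathcal C$, taking all three tests in the layers of $I$, and taking exactly one test in every other layer. By the binomial theorem, for a suitable $w$ the number of supports is at least
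$$0.28\binom rw2^{-w}3^{r-w}\ge\frac{0.28}{r+1}\Big(\frac72\Big)^r.$$

Suppose that some layer has exactly two positive tests. Then these tests form a window.

Otherwise, the sets $I,I'$ of the two defects are different, since two distinct supports with the same $I$ produce such a layer. The layers with three positive tests form exactly the set $I\cup I'$, which is therefore known. Join two members of $\mathcal C$ if they have this union. The resulting graph has maximum degree at most $1$, so it has a proper $2$-colouring. Give each object the colour of its set $I$. ∎

*Proof of Theorem 2.* Consider the complements of the distinct supports of a splitting code. They contain no $(k+1)$-sunflower, since it would give a clique of size $k+1$. Thus $T(N)\le k\,c_{k+1}^N$ for large $N$, and $\gamma(s,k)>0$.

We may assume that $\varepsilon$ is small enough for both numbers $\gamma(s,k)\pm\varepsilon$ to lie in $[0,1]$. By (9), Lemma 3(a) applies with $\alpha=\gamma(s,k)-\varepsilon$ and Lemma 3(b) applies with $\alpha=\gamma(s,k)+\varepsilon$, for some $c=c(s,k,\varepsilon)$. This gives the stated inequality.

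Finally, Lemma 6 and [9] give
$$\tfrac13\log\tfrac72\le R(2,2)\le\log3-\tfrac23,$$
so $0.088<\gamma(2,2)<0.66$. ∎

## VI. Large number of colours

We first bound the rate from above. Once the windows have been found, the count is the one used in monotone local search [13].

**Lemma 7.** $R(\infty,k)\le\log(2-1/k)$.

*Proof.* By (8), it suffices to bound a splitting code $D$ of length $N$ with distinct supports of weight $w$. Let $d(Y)$ be the number of supports contained in $Y$.

Let $|Y|>w$, and colour $H(Y)$. Among the objects with $A_j\subset Y$, no colour class has outcome $Y$. Indeed, such a class would have at least two objects and would be a monochromatic edge. Choosing one missed test for each class gives a window of size at most $k$. Hence $d(Y)\le k\max_{i\in Y}d(Y\setminus\{i\})$, and by induction $d(Y)\le k^{|Y|-w}$.

Put $\theta=1-1/k$. Counting pairs $A_j\subset Y$ with weights, we get
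$$|D|=|D|\Big(\theta+\frac1k\Big)^{N-w}=\sum_{Y\subset[N]}d(Y)\,k^{w-|Y|}\theta^{N-|Y|}\le(1+\theta)^N.\qquad∎$$

For the construction we use an idea of Lecomte and Ramakrishnan [14]: prescribe the collection of shifted block weights instead of the weight of each block. This idea is responsible for the order $1/k$. We prescribe the values as integers and allow each of them twice, which brings the constant within a factor of two of Lemma 7.

**Lemma 8.** *As $k\to\infty$,*
$$R(\infty,k)\ge1-\frac{\frac32\left(\log e-\frac12\right)+o(1)}k.$$

*Proof.* Put $z=\lfloor k/3\rfloor$ and $m=2z-\lceil z^{2/3}\rceil$. By Chebyshev's inequality, the number $B$ of binary words of length $m$ and weight at most $z$ is $(1-o(1))2^m$.

Let $q\ge z$. Consider the $B^{2q}$ words made of $2q$ blocks of length $m$ with block weights $w_1,\dots,w_{2q}\le z$. Choose shifts $h_1,\dots,h_{2q}$ independently and uniformly from $\{0,\dots,q-1\}$. For a fixed word, each residue modulo $q$ occurs exactly twice among the numbers $w_b+h_b$ with probability
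$$\frac{(2q)!}{2^qq^{2q}}\ge\Big(\frac2{e^2}\Big)^q.$$
Fix shifts for which at least $B^{2q}(2/e^2)^q$ words have this property.

The integers $w_b+h_b$ lie in $\{0,\dots,q+z-1\}$. Exactly $z$ residues have two representatives in this range, and the others have one. So these words produce at most $3^z$ different multisets $\{w_b+h_b\}$. Let $\mathcal M$ be the most frequent one, and let the code consist of the words producing it. Every integer occurs at most twice in $\mathcal M$, and all codewords have the same total weight.

Let $Y$ be the outcome of at least two defects, with block weights $y_b$. We find a window of size at most $k$.

If some $y_b>z$, then any $z+1$ positive tests of block $b$ form a window.

Suppose that all $y_b\le z$. The multiset $\{y_b+h_b\}$ has as many elements as $\mathcal M$ and a larger sum. So some integer $v$ occurs in it more often than in $\mathcal M$. Let $a\le2$ be the multiplicity of $v$ in $\mathcal M$. Choose $a+1$ blocks with $y_b+h_b=v$, and let $W$ be the set of positive tests in these blocks. Then $|W|\le3z\le k$. A support $A$ with $W\subset A\subset Y$ would have $w_b+h_b=v$ in $a+1$ blocks, which is impossible. Thus $W$ is a window.

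The code is therefore splitting. It has length $2qm$ and size at least $3^{-z}B^{2q}(2/e^2)^q$. Letting $q\to\infty$, we obtain
$$R(\infty,k)\ge\frac{\log B+\frac12-\log e}m=1-\frac{\log e-\frac12+o(1)}m.$$
Since $m=(\frac23+o(1))k$, the lemma follows. ∎

*Proof of Theorem 3.* By Lemma 7,
$$\gamma(\infty,k)\ge1-R(\infty,k)\ge\frac{\log e}{2k}>\frac{0.72}k.$$
Monotonicity in $s$ gives $\gamma(s,k)\le\gamma(\infty,k)$. The upper bound follows from Lemma 8, because $\frac32(\log e-\frac12)=1.414\ldots$ ∎

## VII. Finite number of objects

Table I lists the numbers of tests used by the strategy of Theorem 1 ($s=\infty$, $k=2$), with the stage lengths chosen individually. The last stage uses layers of sizes $2$ and $3$. The entries for $p=1,2,3$ are upper bounds.

For example, $6$ tests split $9$ objects in one stage. By Lemma 1, $3+6$ tests split $2^3(9-3)=48$ objects in two stages. Then $15+3+6$ tests split $2^{15}(48-15)>10^6$ objects in three stages.

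The last column is the fully adaptive optimum $\lceil\log(t-1)\rceil$. It is attained by binary search among any $t-1$ objects. For the lower bound, an adversary keeps a set $Q$ all of whose pairs are consistent with the answers, starting from $Q=[t]$. A negative answer keeps the part of $Q$ outside the pool. A positive answer keeps the part inside the pool and one further object of $Q$, if there is one. One of the two answers reduces $|Q|-1$ by at most half, and at the end $|Q|\le2$.

**Table I. Number of tests for splitting, with stage lengths**

| $t$ | $p=1$ | $p=2$ | $p=3$ | adaptive |
|---|---|---|---|---|
| $10^3$ | 20 | $15=6+9$ | $14=6+2+6$ | 10 |
| $10^6$ | 38 | $26=15+11$ | $24=15+3+6$ | 20 |
| $10^9$ | 57 | $37=26+11$ | $35=26+3+6$ | 30 |
| $10^{12}$ | 76 | $47=35+12$ | $45=35+4+6$ | 40 |
| $10^{18}$ | 114 | $68=54+14$ | $65=54+5+6$ | 60 |
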